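# A short convergence proof for the multiplicative multisplitting method for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that the multiplicative multisplitting method converges from any initial point for a linear complementarity problem with an $H_+$-matrix, provided that the splittings form major-multisplittings with a common contraction constant. We give a short, self-contained proof of this theorem, including the solvability of the problem and of all subproblems. We deduce convergence for $H_+$-compatible splittings with bounded diagonals and weights summing to at least the identity, and for the multiplicative Schwarz method. An example shows that the bound on the diagonals cannot simply be omitted.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi,F\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(A,\phi,F)$ asks for $x\in\mathbb R^n$ with

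$$
x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}
$$

Such problems arise in quadratic programming, equilibrium models and free boundary problems, and large instances are often solved by matrix splitting [1]. Ahn [2] analysed projected iterations for nonsymmetric matrices. Parallel multisplitting methods were studied by Machida, Fukushima and Ibaraki [3] in the symmetric case and by Bai [4] for nonsymmetric classes.

Throughout, $A$ is an $H_+$-matrix, in the following sense. An *$M$-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. The *comparison matrix* $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jl}|$. We call $A$ an *$H$-matrix* if $\langle A\rangle$ is an $M$-matrix, and an *$H_+$-matrix* if its diagonal is also positive.

For linear systems, multiplicative Schwarz methods were treated algebraically in [5] for $M$-matrices and in [6] for $H$-matrices. Yang and Li [7] extended this approach to (1.1) through a multiplicative multisplitting method; see also [8]. Their main result, [7, Theorem 3.4], is global convergence for major-multisplittings, which we define in Section 3. Its proof imports an existence theorem and uses three further lemmas. These pass to an auxiliary iterate, compare it with the solution by distinguishing signs and active constraints in each component, and incorporate the weights. The comparison follows Bai [4], and a four-case version appears in the later work [9, Lemma 2.6].

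Our aim is to prove the same theorem more simply. The proof rests on one observation: *the correction that would lead exactly to the solution solves the algorithm's own subproblem, with a perturbed right-hand side.* It is therefore enough to know how the solution of an LCP depends on its right-hand side. One inequality gives this dependence together with existence and uniqueness. The separate existence theorem, the auxiliary iterate and the case distinction all disappear.

The inequality itself is classical in kind. The use of a projected fixed-point equation and the nonexpansiveness of the projection goes back at least to Ahn [2]. A recent instance for the triangular SOR splitting is [10, Lemma 5.2], and related perturbation bounds in norm are in [11]. We claim no novelty for these ingredients. Our contribution is to arrange them into a short proof for arbitrary $H_+$ subproblem matrices.

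Section 2 fixes notation and recalls the method. Section 3 contains the whole proof of the main theorem. Section 4, which that proof does not need, treats compatible splittings and the Schwarz method, and supplies a hypothesis missing from [7, Theorem 4.2].

## 2. Preliminaries

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise, and $\mathbf 1=(1,\dots,1)^T$. Problem (1.1) is equivalent to

$$
\min\{x-\phi,\;Ax-F\}=0 .
$$

If $M$ is an $M$-matrix, then $M^{-1}\mathbf 1>0$, because $M^{-1}$ is nonnegative and has no zero row.

**Definition 2.1.** For $\omega>0$, the weighted max-norm is $\|x\|_\omega=\max_j|x_j|/\omega_j$. The induced matrix norm is denoted in the same way.

The choice $\omega=\mathbf 1$ gives the usual maximum norm. For a matrix $T\ge0$ we have $\|T\|_\omega=\|T\omega\|_\omega$, and $|x|\le T|y|$ implies $\|x\|_\omega\le\|T\|_\omega\|y\|_\omega$.

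For $k=0,1,\dots$ and $i=1,\dots,m$, let $A=B_{k,i}-C_{k,i}$, and let $E_{k,i}$ be diagonal with $0\le E_{k,i}\le I$. The method of [7] is the following.

**Algorithm 1** (Multiplicative multisplitting method).

*Step 1.* Choose any $x^0\in\mathbb R^n$ and put $k=0$.

*Step 2.* Put $z^{k,0}=x^k$. For $i=1,\dots,m$ in turn, find a solution $d^{k,i}$ of

$$
\mathrm{LCP}\bigl(B_{k,i},\ \phi-z^{k,i-1},\ F-Az^{k,i-1}\bigr), \tag{2.1}
$$

and put $z^{k,i}=z^{k,i-1}+E_{k,i}d^{k,i}$.

*Step 3.* Put $x^{k+1}=z^{k,m}$. Stop if $x^{k+1}=x^k$; otherwise increase $k$ by one and repeat Step 2.

## 3. Convergence of the multiplicative multisplitting method

Following [7], we say that the triples $(B_{k,i},C_{k,i},E_{k,i})$ form *major-multisplittings* of $A$ if these conditions hold:

1. Every $B_{k,i}$ is an $H_+$-matrix.
2. There are $H$-matrices $\hat B_{k,i}$ and matrices $\hat C_{k,i}$ with $\langle B_{k,i}\rangle^{-1}\le\langle\hat B_{k,i}\rangle^{-1}$ and $|C_{k,i}|\le|\hat C_{k,i}|$, such that the matrices
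$$
T_{k,i}=I-E_{k,i}+E_{k,i}\langle\hat B_{k,i}\rangle^{-1}|\hat C_{k,i}|\ \ge 0
$$
satisfy, for some $\omega>0$ and $\gamma\in[0,1)$ independent of $k$,
$$
\|T_{k,m}\cdots T_{k,1}\|_\omega\le\gamma . \tag{3.1}
$$

**Lemma 3.1.** *Let $B$ be an $H_+$-matrix and $\psi\in\mathbb R^n$. For each $f\in\mathbb R^n$, the problem $\mathrm{LCP}(B,\psi,f)$ has exactly one solution. The solutions $x$ and $y$ for right-hand sides $f$ and $g$ satisfy*

$$
|x-y|\le\langle B\rangle^{-1}|f-g| .
$$

**Proof.** Let $D$ be the diagonal part of $B$, and put

$$
J=|I-D^{-1}B|=I-D^{-1}\langle B\rangle,\qquad P_f(x)=\max\{\psi,\ x-D^{-1}(Bx-f)\}.
$$

Since $x-P_f(x)=\min\{x-\psi,\ D^{-1}(Bx-f)\}$, the solutions are exactly the fixed points of $P_f$. Taking the maximum with $\psi$ does not increase any componentwise distance, so for all $x,y$,

$$
|P_f(x)-P_g(y)|\le J|x-y|+D^{-1}|f-g| . \tag{3.2}
$$

The vector $v=\langle B\rangle^{-1}\mathbf 1>0$ satisfies $Jv=v-D^{-1}\mathbf 1<v$. Thus (3.2) with $g=f$ shows that $P_f$ is a contraction for $\|\cdot\|_v$, and it has exactly one fixed point.

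At the fixed points of $P_f$ and $P_g$, inequality (3.2) reads $\langle B\rangle|x-y|\le|f-g|$. Multiply by $\langle B\rangle^{-1}\ge0$. $\square$

**Theorem 3.2** ([7, Theorem 3.4]). *Let $A$ be an $H_+$-matrix, and let $(B_{k,i},C_{k,i},E_{k,i})$ form major-multisplittings of $A$. Then (1.1) has a unique solution $x^*$, Algorithm 1 is well defined, and for every $x^0\in\mathbb R^n$,*

$$
\|x^{k+1}-x^*\|_\omega\le\gamma\,\|x^k-x^*\|_\omega .
$$

*In particular, the iterates converge to $x^*$, and the algorithm can stop only at $x^*$.*

**Proof.** By Lemma 3.1, problems (1.1) and (2.1) are uniquely solvable. Fix $k,i$, omit these indices from $B,C,E,d$, and write $z=z^{k,i-1}$ and $e=x^*-z$. Then

$$
e-(\phi-z)=x^*-\phi,\qquad Be-(F-Az+Ce)=Ax^*-F .
$$

Hence $e$ solves (2.1) with $Ce$ added to its right-hand side, and Lemma 3.1 gives $|e-d|\le\langle B\rangle^{-1}|C||e|$. Consequently

$$
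|x^*-z^{k,i}|=|(I-E)e+E(e-d)|\le\bigl(I-E+E\langle B\rangle^{-1}|C|\bigr)|e|\le T_{k,i}\,|x^*-z^{k,i-1}| .
$$

Applying this for $i=1,\dots,m$ gives $|x^*-x^{k+1}|\le T_{k,m}\cdots T_{k,1}|x^*-x^k|$, and (3.1) finishes the proof. $\square$

**Remark 3.1.** Both proofs remain valid if some lower bounds equal $-\infty$, with complementarity understood in the minimum form of Section 2. They therefore also cover linear systems and mixed problems.

## 4. $H$-compatible splittings and the multiplicative Schwarz method

A splitting $A=B-C$ is *$H_+$-compatible* if $B$ is an $H_+$-matrix and $\langle A\rangle=\langle B\rangle-|C|$. For such splittings we verify (3.1) directly. The argument is a quantitative version of the weighted max-norm estimate of [5].

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix. Suppose that all splittings $A=B_{k,i}-C_{k,i}$ are $H_+$-compatible, that $\sum_{i=1}^mE_{k,i}\ge I$ for every $k$, and that the diagonal entries of all $B_{k,i}$ are at most a constant $\beta$. Then the conclusions of Theorem 3.2 hold with*

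$$
\omega=\langle A\rangle^{-1}\mathbf 1,\qquad \gamma=1-\frac\delta2,\qquad \delta=\frac1{\beta\max_j\omega_j}.
$$

**Proof.** Take $\hat B_{k,i}=B_{k,i}$ and $\hat C_{k,i}=C_{k,i}$. For any one of the splittings, let $u=\langle B\rangle^{-1}\mathbf 1>0$. Row $j$ of $\langle B\rangle u=\mathbf 1$ gives $b_{jj}u_j\ge1$, so $u\ge\delta\omega$. By compatibility,

$$
0\le\langle B\rangle^{-1}|C|\,\omega=\omega-u\le(1-\delta)\omega. \tag{4.1}
$$

In particular, $0<\delta\le1$.

Fix $k$ and put $Q_i=\prod_{l=1}^i(I-E_{k,l})$, with $Q_0=I$. We claim that

$$
T_{k,i}\cdots T_{k,1}\,\omega\le(1-\delta)\omega+\delta Q_i\omega,\qquad 0\le i\le m .
$$

For $i=0$ both sides equal $\omega$. If the claim holds for $i-1$, then $T_{k,i-1}\cdots T_{k,1}\omega\le\omega$, and (4.1) yields

$$
\begin{aligned}
T_{k,i}\cdots T_{k,1}\,\omega&\le(I-E_{k,i})\bigl((1-\delta)\omega+\delta Q_{i-1}\omega\bigr)+(1-\delta)E_{k,i}\,\omega\\
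&=(1-\delta)\omega+\delta Q_i\omega .
\end{aligned}
$$

Finally, $1-t\le\exp(-t)$ and $\sum_iE_{k,i}\ge I$ give $Q_m\le\exp(-1)I\le\frac12I$. This proves (3.1). $\square$

**Remark 4.1.** The bound $\beta$ exists whenever only finitely many different splittings are used. Theorem 4.2 of [7] is stated without such a hypothesis, and in that form it is false. Take $n=m=1$, $A=1$, $\phi=F=0$, and

$$
B_{k,1}=(k+2)^2,\qquad C_{k,1}=(k+2)^2-1,\qquad E_{k,1}=1 .
$$

These splittings are $H_+$-compatible. Starting from $x^0=1$, Algorithm 1 gives $x^{k+1}=\bigl(1-(k+2)^{-2}\bigr)x^k$. Hence $x^k=(k+2)/(2k+2)\to1/2$, whereas $x^*=0$. The example also satisfies the hypotheses of [7, Theorem 5.4]. It does not conflict with Theorem 3.2, since no single $\gamma<1$ works for all $k$.

We turn to the Schwarz method. Let $I_1,\dots,I_m$ be possibly overlapping nonempty sets whose union is $\{1,\dots,n\}$, and let $J_i$ be the complement of $I_i$. Index sets used as subscripts denote subvectors and submatrices.

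**Algorithm 2** (Multiplicative Schwarz method). Proceed as in Algorithm 1, but in Step 2 obtain $z^{k,i}$ from $z=z^{k,i-1}$ by replacing $z_{I_i}$ with the solution of

$$
\mathrm{LCP}\bigl(A_{I_iI_i},\ \phi_{I_i},\ F_{I_i}-A_{I_iJ_i}z_{J_i}\bigr). \tag{4.2}
$$

**Theorem 4.2** ([7, Theorem 4.6]). *If $A$ is an $H_+$-matrix, then Algorithm 2 is well defined and converges from every initial point to the unique solution of (1.1).*

**Proof.** As in [6, 7], let $B_i$ agree with $A$ on the diagonal and on $I_i\times I_i$, and vanish elsewhere. Let $C_i=B_i-A$, and let $E_i$ be the diagonal indicator matrix of $I_i$. Then $\langle A\rangle=\langle B_i\rangle-|C_i|$ and $\sum_iE_i\ge I$.

For $\omega=\langle A\rangle^{-1}\mathbf 1$ we have $\langle B_i\rangle\omega\ge\mathbf 1$. A matrix with nonpositive off-diagonal entries that maps some positive vector to a positive vector is an $M$-matrix [12, Chapter 6]. Hence $B_i$ is an $H_+$-matrix.

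The uniquely solvable problem (2.1) splits into independent problems on $I_i$ and $J_i$. The first is (4.2) in the unknown $z_{I_i}+d_{I_i}$, and $E_i$ discards the solution of the second. Thus Algorithm 2 is an instance of Algorithm 1, and Theorem 4.1 applies with $\beta=\max_ja_{jj}$. $\square$
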